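\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}

\title{Estimation for growth curve models with an arbitrary mean structure:\\ the cost of an unknown covariance matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A growth curve model with normal errors, $p$ time points, $r\ge p+4$ residual degrees of freedom and an arbitrary set of possible means is considered. For each linear function of the mean we construct an estimator that does not use the covariance matrix $\Sigma$. For every $\Sigma$, its maximum mean squared error is at most the minimax risk of affine estimators under the known covariance $\kappa\Sigma$, where $\kappa=(r-2)/(r-p-3)$. Whatever estimator is used, no factor below the value of $\kappa$ at $r+3$ is valid for all mean structures. In a single sample, the worst-case cost of an unknown covariance is therefore between $p+1$ and $p+4$ individuals. Sums of profiles, seemingly unrelated regressions, and smoothness or shape restrictions are all covered. In the additive model with orthogonal design matrices, the estimator is the usual two-stage generalized least-squares estimator. Without orthogonality, the usual estimator can be worse by an arbitrarily large factor. The general estimator is defined by an equation in a function space, and no efficient algorithm for it is claimed.

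\medskip\noindent
\emph{Keywords:} generalized least squares; growth curve model; minimax affine estimator; oracle inequality; two-stage estimator; Wishart distribution
\end{abstract}

\section{Introduction}\label{sec1}

Longitudinal studies record a characteristic of $n$ individuals at $p$ time points. Interest lies in the mean pattern, but the measurements cannot be weighted properly until their covariance has been estimated. For the growth curve model of Potthoff and Roy \cite{PR}, the loss caused by this first stage is known exactly. With normal errors, $q$ profile functions and $r$ residual degrees of freedom, estimating the covariance multiplies the covariance matrix of the generalized least-squares (GLS) estimator by $(r-1)/(r-p+q-1)$; see \cite{Rao,GA}. We ask how large the loss has to be when the mean structure is arbitrary.

The question arises as soon as treatment groups have curves of different forms. For this situation Hu, Yan and You \cite{HYY} studied the additive model
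\begin{equation}\label{add}
Y=\sum_{i=1}^k X_i\Theta_iZ_i'+\mathcal E
\end{equation}
with full-rank design matrices $X_i$ and profile matrices $Z_i$, subject to
\begin{equation}\label{orth}
X_i'X_j=0\qquad\text{for } i\ne j.
\end{equation}
They proved consistency and asymptotic normality of the two-stage GLS estimator for fixed $p$. Condition (\ref{orth}) is lost if, for instance, a baseline covariate with its own profile is unbalanced across the groups. Moreover, polynomial profiles are seldom exact, which leads to the problem of underfitting and overfitting discussed in \cite{HYY}. One may know only that each curve is close to a polynomial of a given degree, or is smooth, or is increasing.

All of these situations are cases of the model
\begin{equation}\label{model}
Y=\mu+\mathcal E,\qquad \mu\in\cM,\qquad \mathcal E\sim\mathcal N(0,I_n\otimes\Sigma).
\end{equation}
Here $\Sigma$ is an unknown positive definite matrix, and $\cM$ is any known nonempty set of $n\times p$ matrices whose columns lie in a known $m$-dimensional space $\cV\subset\R^n$. Put $r=n-m$. For a linear map $\psi$ with values in $\R^s$, let
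\[
R(\Sigma)=\inf_{\delta\ \mathrm{affine}}\ \sup_{\mu\in\cM}\E_{\mu,\Sigma}|\delta(Y)-\psi(\mu)|^2 ,
\]
where the coefficients of $\delta$ may depend on $\Sigma$. If $\cM$ is a linear space, $R(\Sigma)$ is the risk of GLS with known covariance. In general it is the best balance of bias and variance that an affine estimator can reach when $\Sigma$ is known.

Our main result is that, for $r\ge p+4$, one estimator $\widehat\psi$ satisfies
\begin{equation}\label{main}
\sup_{\mu\in\cM}\E_{\mu,\Sigma}|\widehat\psi-\psi(\mu)|^2\le R(\kappa\Sigma)\quad\text{for all }\Sigma,\qquad
\kappa=\kappa(p,r)=\frac{r-2}{r-p-3}.
\end{equation}
There is no remainder term and no condition on the eigenvalues of $\Sigma$ or the size of $\cM$. We also show that $\kappa(p,r)$ cannot be replaced by a number smaller than $\kappa(p,r+3)$. Thus the worst-case cost of an unknown covariance is determined to within three degrees of freedom.

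Earlier finite-sample work mostly concerns linear mean spaces. Explicit theory is available under a nesting condition \cite[Chapter 4]{KvR}. Without it, (\ref{add}) is closely related to seemingly unrelated regressions \cite{VV}. For those, Kariya \cite{Kar} and Kurata and Kariya \cite{KK} bounded the loss of two-stage GLS by the Kantorovich factor $\E\{(\lambda_1+\lambda_p)^2/(4\lambda_1\lambda_p)\}$, where $\lambda_1,\lambda_p$ are the extreme eigenvalues of a standard Wishart matrix. For $p=2$ this factor is $(r-1)/(r-3)$, which is smaller than $\kappa$. But if $p,r\to\infty$ and $r/(r-p)\to h$, its lower limit is at least $(2h-1)^2$, whereas $\kappa\to h$. We shall see that a loss of order $h^2$ really occurs for two-stage GLS, so that (\ref{main}) requires a different estimator.

For other sets $\cM$, minimax affine estimation with known covariance was developed by Sacks and Ylvisaker \cite{SY}, Pinsker \cite{Pin} and Donoho \cite{Don}; asymptotic versions with estimated variances appear in \cite{AK}. We derive (\ref{main}) from an inequality for quadratic programs with an unknown covariance matrix and an arbitrary convex penalty. Exact calculations for a linear penalty are known in portfolio theory \cite{KZ}. Under convex constraints, Pilanci and Wainwright \cite{PW} gave high-probability bounds, with unspecified constants, for substitution of a random quadratic form. We know of no earlier result of the form (\ref{main}).

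Section \ref{sec2} defines the estimator. Its finite-sample efficiency is established in Section \ref{sec3}, and the lower bounds in Section \ref{sec4}. Section \ref{sec5} contains examples and Section \ref{sec6} some closing remarks. Three proofs are placed in the Appendix.

For matrices we write $\langle A,B\rangle=\tr(A'B)$ and $|A|^2=\langle A,A\rangle$. Inequalities between symmetric matrices refer to the Loewner order. The first coordinate vector is $e_1$, and $\E_\Sigma$ denotes expectation when $S$ has the Wishart law $W_p(r,\Sigma)$. A convex function $\Phi$ with values in $(-\infty,\infty]$ is closed if it is lower semicontinuous, and proper if it is finite somewhere. Such a function has an affine minorant. Its subdifferential $\partial\Phi(B)$ is the set of $D$ for which $\Phi(A)\ge\Phi(B)+\langle D,A-B\rangle$ for all $A$. The subdifferential is monotone: $\langle D-\tilde D,B-\tilde B\rangle\ge0$ whenever $D\in\partial\Phi(B)$ and $\tilde D\in\partial\Phi(\tilde B)$.

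\section{Two-stage estimators}\label{sec2}

The following condition is in force everywhere except in Theorem \ref{lower}.

\begin{ass}\label{ass1}
Model (\ref{model}) holds and $r\ge p+4$.
\end{ass}

Let the columns of $Q$ be an orthonormal basis of $\cV$, and set
\[
U=Y'Q,\qquad \xi=\mu'Q,\qquad S=Y'(I-QQ')Y .
\]
The columns of $U$ are independent and normal with covariance $\Sigma$, and $\E U=\xi$. The first-stage statistic $S\sim W_p(r,\Sigma)$ is independent of $U$. Since $\mu=Q\xi'$, we regard $\psi$ as a function of $\xi$, which ranges over $\Xi=\{\mu'Q:\mu\in\cM\}$.

For $B=(B_1,\ldots,B_s)\in\R^{p\times ms}$, let $B[U]$ be the vector with entries $\langle B_i,U\rangle$. The estimator $a+B[U]$ has mean squared error
\begin{equation}\label{mse}
\tr(B'\Sigma B)+|a+B[\xi]-\psi(\xi)|^2 .
\end{equation}
The smallest maximum squared bias available with the weights $B$ is
\begin{equation}\label{Phi}
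\Phi(B)=\inf_{a\in\R^s}\sup_{\xi\in\Xi}|a+B[\xi]-\psi(\xi)|^2 .
\end{equation}

\begin{lemma}\label{bias}
The function (\ref{Phi}) is closed, proper and convex. Where it is finite, the infimum is attained at a point $a(B)$ that is a Borel function of $B$.
\end{lemma}

See the Appendix for the proof. An affine estimator that also uses $(I-QQ')Y$ only acquires extra variance. Hence
\begin{equation}\label{R}
R(\Sigma)=\inf_A\{\tr(A'\Sigma A)+\Phi(A)\}.
\end{equation}
The best weights for the covariance $\kappa\Sigma$ are characterized by the two relations
\[
C=\Sigma B,\qquad -2\kappa C\in\partial\Phi(B).
\]
The customary second stage substitutes a multiple of $S$ for $\Sigma$ in the first relation. We instead keep the true $\Sigma$ and ask that this relation hold in expectation. That is, we seek statistics $B(S)$ and $C(S)$ such that
\begin{align}
\E_\Sigma C(S)&=\Sigma\,\E_\Sigma B(S) &&\text{for all }\Sigma,\label{eq1}\\
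-2\kappa C(S)&\in\partial\Phi(B(S)) &&\text{for almost all }S.\label{eq2}
\end{align}

\begin{theorem}\label{exist}
Let $\Phi$ be any closed proper convex function on $\R^{p\times d}$. There is a pair of statistics $B(S),C(S)$, square integrable under every $\Sigma$, that satisfies (\ref{eq1}) and (\ref{eq2}). The pair is unique up to null sets.
\end{theorem}

The proof is in the Appendix. With $\Phi$ given by (\ref{Phi}), our estimator is
\begin{equation}\label{est}
\widehat\psi=a(B(S))+B(S)[U].
\end{equation}

To analyze (\ref{eq1}), write $S=G'G$, where $G$ is an $r\times p$ matrix of independent standard normal variables. Let $\cH$ be the Hilbert space of square integrable functions of $S$ with values in $\R^{p\times d}$. Its inner product is $(x,y)=\E_I\langle x,y\rangle$, with norm $\|\cdot\|$. Functions of $S$ are the functions of $G$ that are invariant under $G\mapsto OG$ for orthogonal $O$. In the Hermite expansion of such a function, each term is invariant and the terms of odd degree vanish. Thus
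\[
\cH=\bigoplus_{l\ge0}\cH_l,\qquad x=\sum_{l\ge0}x_l,\qquad x_0=\E_Ix,
\]
where $x_l\in\cH_l$ is the term of Hermite degree $2l$.

\begin{lemma}\label{shift}
There is a bounded linear operator $T$ on $\cH$, mapping each $\cH_l$ into $\cH_{l+1}$, with the following properties.
\begin{enumerate}
\item[(1)] For $x\in\cH_l$,
\[
\|Tx\|^2\le\gamma_l\|x\|^2,\qquad\text{where }\gamma_l=\frac{p+1+2l}{r+2l}<1 .
\]
\item[(2)] For $x,y\in\cH$, we have $y=x+Tx$ if and only if $\E_\Sigma y=\Sigma\,\E_\Sigma x$ for all $0<\Sigma\le I$.
\end{enumerate}
\end{lemma}

The operator $T$ multiplies the expectation of a statistic by $\Sigma-I$. Multiplication operators of this kind are familiar in analysis on bounded symmetric domains \cite{FK,AZ}, and the relation in (2) is a form of the Stein--Haff identity \cite{Haff}. The Appendix gives a direct proof of the lemma.

\section{Finite-sample efficiency}\label{sec3}

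Equations (\ref{eq1}) and (\ref{eq2}) couple a linear operator with a monotone nonlinearity. Such systems are treated in control theory by the multiplier method of Zames and Falb \cite{ZF}. The next lemma follows that idea, with a multiplier obtained by perturbing $G$.

\begin{lemma}\label{energy}
Let $\Phi$ be closed, proper and convex, and let $0\le t\le1$. Suppose that $x\in\cH$ and $y=x+tTx$ satisfy $-2\kappa y\in\partial\Phi(x)$ almost surely. Then, for every constant matrix $A$,
\[
\|x\|^2+\E_I\Phi(x)\le\kappa|A|^2+\Phi(A).
\]
\end{lemma}

\begin{proof}
Put $v_l=\|x_l\|^2$ and $c_l=(x_l,y_l)$. Both sequences are absolutely summable. We have $y_0=x_0$, so $c_0=v_0$. By Lemma \ref{shift}(1),
\begin{equation}\label{step}
2c_{l+1}=2v_{l+1}+2t(x_{l+1},Tx_l)\ge v_{l+1}-\gamma_lv_l .
\end{equation}

Let $0<w<1$, let $\tilde G$ be an independent copy of $G$, and put $G_w=\sqrt w\,G+\sqrt{1-w}\,\tilde G$. Monotonicity of $\partial\Phi$ gives
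\[
\langle x(G)-x(G_w),\,y(G)-y(G_w)\rangle\le0\quad\text{almost surely.}
\]
By Mehler's formula, the left side has expectation $2\sum_l(1-w^l)c_l$. Therefore the bounded positive numbers
\[
b_l=r-2+2\,\frac{1-w^l}{1-w},\qquad l\ge1,
\]
satisfy $\sum_{l\ge1}b_lc_l\le(r-2)\sum_{l\ge1}c_l$. Multiply (\ref{step}) by $b_{l+1}$ and sum over $l\ge0$. Since $b_1\gamma_0=p+1$, we obtain
\[
\sum_{l\ge1}(b_l-b_{l+1}\gamma_l)v_l-(p+1)v_0\le2(r-2)\sum_{l\ge1}c_l .
\]
The coefficient $b_l-b_{l+1}\gamma_l$ is at least $b_l-b_{l+1}\ge-2$. As $w\uparrow1$, it tends to
\[
(r-2+2l)-(p+1+2l)=r-p-3,
\]
which does not depend on $l$. Fatou's lemma now yields
\[
(r-p-3)(\|x\|^2-v_0)-(p+1)v_0\le2(r-2)\{(x,y)-v_0\}.
\]
Dividing by $r-p-3$ and rearranging, we find
\begin{equation}\label{key}
\|x\|^2\le2\kappa(x,y)-\kappa|x_0|^2 .
\end{equation}

The subgradient inequality states that $\Phi(x)\le\Phi(A)+2\kappa\langle y,A-x\rangle$ almost surely. Take expectations, use $\E_Iy=x_0$, and add (\ref{key}). This gives
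\[
\|x\|^2+\E_I\Phi(x)\le\Phi(A)+2\kappa\langle x_0,A\rangle-\kappa|x_0|^2\le\Phi(A)+\kappa|A|^2 .\qedhere
\]
\end{proof}

To pass from $I$ to another covariance matrix $\Sigma_0$, we use the substitution
\begin{equation}\label{white}
\tilde S=\Sigma_0^{-1/2}S\Sigma_0^{-1/2},\qquad x=\Sigma_0^{1/2}B,\qquad y=\Sigma_0^{-1/2}C,\qquad \tilde\Phi(x)=\Phi(\Sigma_0^{-1/2}x).
\end{equation}
It preserves (\ref{eq1}) and (\ref{eq2}), with $\Sigma$ replaced by $\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}$.

\begin{theorem}\label{oracle}
Let $r\ge p+4$, and let $\Phi$ be any closed proper convex function on $\R^{p\times d}$. For every $\Sigma$, the statistic $B=B(S)$ of Theorem \ref{exist} satisfies
\[
\E_\Sigma\{\tr(B'\Sigma B)+\Phi(B)\}\le\inf_A\{\kappa\tr(A'\Sigma A)+\Phi(A)\}.
\]
\end{theorem}

\begin{proof}
Apply (\ref{white}) with $\Sigma_0=\Sigma$. By (\ref{eq1}) and Lemma \ref{shift}(2), $y=x+Tx$. Now use Lemma \ref{energy} with $t=1$, the function $\tilde\Phi$ and the constant matrix $\Sigma^{1/2}A$.
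\end{proof}

Our main result follows.

\begin{theorem}\label{mainthm}
Under Assumption \ref{ass1}, for any $\cM$ and any linear $\psi$, the estimator (\ref{est}) satisfies
\[
\sup_{\mu\in\cM}\E_{\mu,\Sigma}|\widehat\psi-\psi(\mu)|^2\le R(\kappa\Sigma)\le\kappa R(\Sigma)\qquad\text{for every }\Sigma .
\]
\end{theorem}

\begin{proof}
By (\ref{mse}) and the independence of $U$ and $S$, the conditional mean squared error given $S$ is at most $\tr(B'\Sigma B)+\Phi(B)$, for every $\mu\in\cM$. Theorem \ref{oracle} and (\ref{R}) give the first inequality. The second holds because $\Phi\ge0$ and $\kappa\ge1$.
\end{proof}

Suppose that $\cM$ is closed and convex and that $\psi$ is real valued. Let $R^*(\Sigma)$ be the minimax risk over all estimators when $\Sigma$ is known. Donoho \cite{Don} proved that $R(\Sigma)\le1.25R^*(\Sigma)$ in this case. So the maximum risk of $\widehat\psi$ is at most $1.25\kappa R^*(\Sigma)$ for every $\Sigma$. This applies, for example, to a difference between two groups whose curves are increasing or lie within a given distance of polynomials.

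For linear mean spaces there is a stronger conclusion, in the order of covariance matrices.

\begin{corollary}\label{linear}
Under Assumption \ref{ass1}, let $\cM$ be a linear space, and let $\widehat\mu_\Sigma$ be the GLS estimator computed with the true $\Sigma$. There is an unbiased estimator $\widehat\mu$ with values in $\cM$, not depending on $\Sigma$, for which the following statements hold.
\begin{enumerate}
\item[(1)] $\Cov(\operatorname{vec}\widehat\mu)\le\kappa\Cov(\operatorname{vec}\widehat\mu_\Sigma)$ for every $\Sigma$.
\item[(2)] $\E(\widehat\mu\mid U)=\widehat\mu_\Sigma$ for every $\Sigma$.
\item[(3)] In model (\ref{add}) subject to (\ref{orth}), with $\cV$ spanned by the columns of the $X_i$, the estimator $\widehat\mu$ is almost surely equal to the two-stage GLS estimator of \cite{HYY}.
\end{enumerate}
\end{corollary}

\begin{proof}
For $\psi(\xi)=\langle D,\xi\rangle$, the function $\Phi$ is zero on $D+\Xi^\perp$ and infinite elsewhere, and $a(B)=0$. Thus (\ref{eq2}) says that $B\in D+\Xi^\perp$ and $C\in\Xi$. By uniqueness, the solution $B_D$ can be taken linear in $D$ and zero for $D\in\Xi^\perp$. Define $\widehat\xi\in\Xi$ by $\langle D,\widehat\xi\rangle=\langle B_D(S),U\rangle$, and put $\widehat\mu=Q\widehat\xi'$. This estimator is unbiased, and Theorem \ref{mainthm}, applied to each $D$, gives (1).

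By (\ref{eq1}), the matrix $A=\E_\Sigma B_D$ satisfies $A\in D+\Xi^\perp$ and $\Sigma A\in\Xi$. These relations characterize the GLS weights, which proves (2).

Under (\ref{orth}), the two-stage estimator of $\Theta_i$ is
\[
(X_i'X_i)^{-1}X_i'Y\,S^{-1}Z_i(Z_i'S^{-1}Z_i)^{-1},
\]
and GLS is given by the same formula with $\Sigma$ in place of $S$. Fix $i$ and change coordinates so that $\Sigma=I$ and $Z_i=(I,0)'$. Then $S^{-1}Z_i(Z_i'S^{-1}Z_i)^{-1}=(I,-S_{12}S_{22}^{-1})'$, which has mean $(I,0)'$. So the two-stage weights are also unbiased for the GLS weights. Completeness of the Wishart family gives (3).
\end{proof}

Thus, in a linear model, our weights are the unique unbiased estimator of the GLS weights based on $S$, in the spirit of Olkin and Pratt \cite{OP}. Orthogonality of the design matrices makes simple substitution produce these weights.

Confidence intervals with guaranteed coverage are obtained by setting aside a few degrees of freedom. Let $s=1$ and $1\le f\le r-p-4$. A fixed orthogonal decomposition of $\cV^\perp$ gives $S=S_1+S_2$, with independent Wishart terms on $r-f$ and $f$ degrees of freedom. Construct $B$ and $\widehat\psi$ from $S_1$, using $\kappa'=\kappa(p,r-f)$. Let $\widehat\sigma^2=\tr(B'S_2B)/f$, and let $t_f$ be the $1-\alpha/2$ quantile of Student's law with $f$ degrees of freedom.

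\begin{corollary}\label{ci}
The interval $\widehat\psi\pm\{\Phi(B)^{1/2}+t_f\widehat\sigma\}$ covers $\psi(\mu)$ with probability at least $1-\alpha$, for all $\mu\in\cM$ and all $\Sigma$. Its expected squared half-length is at most $(1+t_f^2)R(\kappa'\Sigma)$, and at most $t_f^2\kappa'R(\Sigma)$ if $\cM$ is a linear space.
\end{corollary}

\begin{proof}
We use the concavity argument of Banerjee \cite{Ban}. Given $S_1$, the error is a bias of size at most $\Phi(B)^{1/2}$ plus a centered normal variable that is independent of $S_2$ and has variance $v=\tr(B'\Sigma B)$. Coverage is certain if $v=0$. Otherwise $\widehat\sigma^2/v$ is a convex combination of variables distributed as $\chi^2_f/f$. The distribution function $F$ of $\chi^2_1$ is concave on $[0,\infty)$, so the conditional coverage is at least
\[
\E\{F(t_f^2\widehat\sigma^2/v)\mid S_1\}\ge\E F(t_f^2\chi^2_f/f)=1-\alpha .
\]
The squared half-length is at most $(1+t_f^2)\{\Phi(B)+\widehat\sigma^2\}$, and it equals $t_f^2\widehat\sigma^2$ in the linear case. Since $\E(\widehat\sigma^2\mid S_1)=v$, Theorem \ref{oracle} applies.
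\end{proof}

\section{Lower bounds}\label{sec4}

We now show that the simplest growth curve model, with one group and one profile function, is almost the hardest of all. The bounds apply to all estimators, including those that are nonlinear in $U$.

\begin{theorem}\label{lower}
Let $n=r+1$ and $r\ge p+1$. Consider (\ref{model}) with $\mu=X\theta Z'$, where $X\in\R^n$ is a unit vector, $Z\in\R^p$ is nonzero and $\psi(\mu)=\theta$. Let $c>0$, and suppose that some estimator has maximum mean squared error at most $R(c\Sigma)$ for every $\Sigma$.
\begin{enumerate}
\item[(1)] If $\theta$ ranges over $\R$, then $c\ge(r-1)/(r-p)$.
\item[(2)] If $\theta$ ranges over $[-1,1]$, then $c\ge(r+1)/(r-p)=\kappa(p,r+3)$.
\end{enumerate}
\end{theorem}

Part (1) is the standard minimax property of the classical loss factor, and is included for comparison with Corollary \ref{linear}.

\begin{proof}
A linear transformation reduces the problem to $Z=e_1$. Write $Y=(y,W)$, where $y$ is the first column. We use only those $\Sigma$ under which $W$ has independent standard normal entries. Then
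\[
y=\theta X+W\beta+\lambda^{-1/2}\zeta,
\]
where $\zeta$ is standard normal and independent of $W$, and $\beta\in\R^{p-1}$ and $\lambda>0$ are arbitrary. The GLS estimator of $\theta$ has variance $1/\lambda$. Let $\nu=n-p+1$, let the $\nu$ columns of $H$ be an orthonormal basis of the orthogonal complement of the columns of $W$, and put $u=H'X$. Then $|u|^2\sim\operatorname{Beta}(\nu/2,(p-1)/2)$, with $|u|=1$ if $p=1$.

(1) Take $\lambda=1$, so that $R(c\Sigma)=c$, and give $(\theta,\beta)$ the prior $\mathcal N(0,\tau I)$. As $\tau\to\infty$, the posterior variance of $\theta$ increases to the least-squares variance $|u|^{-2}$. Hence
\[
c\ge\E|u|^{-2}=\frac{n-2}{\nu-2}=\frac{r-1}{r-p}.
\]

(2) The best multiple of the GLS estimator shows that $R(c\Sigma)\le c/(c+\lambda)$. We may truncate the given estimator to $[-1,1]$, so that the loss is bounded. Choose independently $\theta=\pm1$ with equal probabilities, $\lambda$ from a probability measure $\pi$ with finite mean, and $\beta\sim\mathcal N(0,\tau I)$. The data are equivalent to $W$,
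\[
z=H'y=\theta u+\lambda^{-1/2}H'\zeta\qquad\text{and}\qquad \tilde\beta=(W'W)^{-1}W'y .
\]
The collection $(\theta,W,z,\tilde\beta-\beta)$ is independent of $\beta$, and its law is free of $\tau$. So the total variation distance between the laws of $(\theta,W,z,\tilde\beta)$ and $(\theta,W,z,\beta)$ tends to zero as $\tau\to\infty$. It follows that the Bayes risk based on $(W,z)$ alone is at most $\int c/(c+\lambda)\,\pi(d\lambda)$.

Let $\varphi_\lambda$ be the density of $\mathcal N(0,I_\nu/\lambda)$, and put
\[
g_j(z)=\int\lambda^j\varphi_\lambda(z)\,\pi(d\lambda),\qquad g_\pm(z)=g_0(z\mp u).
\]
Given $W$, one minus that Bayes risk equals
\[
\int\frac{(g_+-g_-)^2}{2(g_++g_-)}\,dz\le\int(\sqrt{g_+}-\sqrt{g_-})^2\,dz
\le|u|^2\int\frac{(\partial g_0/\partial z_1)^2}{g_0}\,dz .
\]
The last step integrates the derivative of $\sqrt{g_0}$ along a segment of length $2|u|$ and uses spherical symmetry. Since $\partial g_0/\partial z_1=-z_1g_1$ and $\E|u|^2=\nu/n$, we obtain
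\begin{equation}\label{bayes}
\int\frac{\lambda}{c+\lambda}\,\pi(d\lambda)\le\frac\nu n\int z_1^2\,\frac{g_1^2}{g_0}\,dz .
\end{equation}
Both sides are homogeneous of degree one in $\pi$, so $\pi$ need not be normalized.

Take $\pi(d\lambda)=\lambda^{\varepsilon-2}e^{-\lambda/2}\,d\lambda$ on $[\lambda_0,\infty)$, where $\varepsilon>0$, and let $\lambda_0\downarrow0$. Each $g_j$ increases to a finite gamma integral. We have $g_1^2/g_0\le g_2$, and $\int z_1^2g_2\,dz=\int\lambda\,\pi(d\lambda)$ stays bounded. By dominated convergence, (\ref{bayes}) therefore holds for $\lambda_0=0$. In that case the gamma integrals give
\[
\frac{g_1^2}{g_0}=\frac{\nu-2+2\varepsilon}{\nu+2\varepsilon}\,g_2 .
\]
Dividing (\ref{bayes}) by $\int\lambda\,\pi(d\lambda)$, we find
\[
\E\frac1{c+\chi^2_{2\varepsilon}}\le\frac\nu n\cdot\frac{\nu-2+2\varepsilon}{\nu+2\varepsilon}.
\]
Letting $\varepsilon\downarrow0$ yields $1/c\le(\nu-2)/n=(r-p)/(r+1)$.
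\end{proof}

The two bounds can be expressed as numbers of individuals. Let the individuals be independent $\mathcal N_p(\eta,\Sigma)$ vectors, with $\eta$ in a given set. For a linear function of $\eta$, denote by $R_N(\Sigma)$ the minimax affine risk based on $N$ individuals when $\Sigma$ is known.

\begin{corollary}\label{individuals}
Let $n\ge p+5$. For every set of means and every linear function, there is an estimator based on $n$ individuals whose maximum risk is at most $R_{n-p-4}(\Sigma)$ for all $\Sigma$. This statement becomes false if $n-p-4$ is replaced by any $N>n-p-1$.
\end{corollary}

\begin{proof}
Here $r=n-1$ and $R_N(\Sigma)=R_n(n\Sigma/N)$. Since $\kappa=(n-3)/(n-p-4)\le n/(n-p-4)$, the first claim follows from Theorem \ref{mainthm}. For a segment of means, Theorem \ref{lower}(2) requires $n/N\ge n/(n-p-1)$.
\end{proof}

\section{Examples}\label{sec5}

In the first two examples, $S$ is partitioned after its first row and column, and
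\[
\widehat\beta=S_{22}^{-1}S_{21},\qquad S_{11\cdot2}=S_{11}-S_{12}\widehat\beta .
\]

\emph{Two profiles without orthogonality.} Let $q_1,q_2\in\R^n$ be orthonormal, let $\cV$ be their span, and let $0<\alpha<1$. In (\ref{add}), take $k=2$, $\Sigma=I$ and
\[
X_1=\sqrt\alpha\,q_1+\sqrt{1-\alpha}\,q_2,\qquad X_2=q_2,\qquad Z_1=e_1,\qquad Z_2=(e_2,\ldots,e_p).
\]
The GLS estimator of the scalar $\Theta_1$ has variance $1$. Weights $(b_1,b_2)$ on the columns of $U=Y'(q_1,q_2)$ give an unbiased estimator exactly when $b_2$ is a multiple of $e_1$ and $e_1'(\sqrt\alpha\,b_1+\sqrt{1-\alpha}\,b_2)=1$. The usual two-stage estimator minimizes $b_1'Sb_1+b_2'Sb_2$ under these constraints. With $\rho=S_{11\cdot2}/S_{11}$, its weights are
\[
b_1=\frac{\sqrt\alpha\,(1,-\widehat\beta')'}{\alpha+(1-\alpha)\rho},\qquad
b_2=\frac{\sqrt{1-\alpha}\,\rho\,e_1}{\alpha+(1-\alpha)\rho},
\]
and its variance is $\E(|b_1|^2+|b_2|^2)$.

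Let $p,r\to\infty$ with $r/(r-p)\to h\in(1,\infty)$. We have $\rho\sim\operatorname{Beta}((r-p+1)/2,(p-1)/2)$, and $|\widehat\beta|^2$ is distributed as a ratio $\chi^2_{p-1}/\chi^2_{r-p+2}$. So $\rho\to1/h$ and $1+|\widehat\beta|^2\to h$ in probability. Choose $\alpha=1/(h+1)$. By Fatou's lemma, the lower limit of the variance is at least
\[
\frac{\alpha h+(1-\alpha)/h^2}{\{\alpha+(1-\alpha)/h\}^2}=\frac{(h^2+1)(h+1)}{4h}>\frac{h^2}4 .
\]
The estimator of Corollary \ref{linear} has variance at most $\kappa$, which tends to $h$. The ratio of the two variances can thus be arbitrarily large.

\emph{A bounded coefficient.} In the model of Theorem \ref{lower}(2), with $Z=e_1$, we have $\Phi(B)=(1-e_1'B)^2$. The solution of (\ref{eq1}) and (\ref{eq2}) is
\[
B=\omega(S_{11\cdot2})\,(1,-\widehat\beta')',\qquad C=\frac{1-\omega(S_{11\cdot2})}{\kappa}\,e_1,\qquad \omega(v)=\E\,e^{-\kappa vV/2},
\]
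where $V\sim\operatorname{Beta}(1,(r-p-1)/2)$. Indeed, (\ref{eq2}) is immediate. For (\ref{eq1}), let $\beta$ and $\sigma^2$ be the population regression coefficient and residual variance. The statistic $S_{11\cdot2}\sim\sigma^2\chi^2_{r-p+1}$ is independent of $\widehat\beta$, and its product with an independent $V$ is distributed as $\sigma^2\chi^2_2$. Hence $\E\omega(S_{11\cdot2})=1/(1+\kappa\sigma^2)$. Since $\Sigma(1,-\beta')'=\sigma^2e_1$, both sides of (\ref{eq1}) equal $\sigma^2e_1/(1+\kappa\sigma^2)$. So $\widehat\psi$ is Rao's covariance-adjusted estimator multiplied by an explicit shrinkage factor.

\emph{The dental study.} The data of \cite{PR}, analyzed again in \cite{HYY}, concern $27$ children in two groups, measured at four ages. Thus $p=4$, $r=25$ and $\kappa=23/18\approx1.28$. Under normality, whatever restrictions are placed on the two mean curves, the maximum risk of (\ref{est}) exceeds the known-covariance affine minimax risk by less than $28\%$. No factor below $26/21\approx1.24$ is valid for all models with these values of $p$ and $r$.

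\section{Concluding remarks}\label{sec6}

Up to a few degrees of freedom, the loss factor of the classical growth curve model with one profile function bounds the cost of an unknown covariance for every mean structure. Orthogonality, nesting and linearity are not needed for this conclusion. Orthogonality does allow the bound to be reached by substituting the sample covariance into the GLS formula. Theorem \ref{oracle} also applies outside minimax estimation, for example to linear prediction of random effects with known moments and to variance minimization under convex constraints.

Several limitations should be kept in mind. The proofs use normality, which the asymptotic theory of \cite{HYY} does not. The set $\cM$ is specified in advance, so the selection of degrees from the data is not covered. The best constant between $\kappa(p,r+3)$ and $\kappa(p,r)$ is not determined, and we have no upper bound for $p<r<p+4$. Finally, $B(S)$ is obtained as a limit of fixed points in a function space. Its efficient evaluation for large $p$ remains open.

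\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{bias}]
Let $\xi_1,\xi_2,\ldots$ be dense in $\Xi$, and put
\[
F_j(a,B)=\max_{i\le j}|a+B[\xi_i]-\psi(\xi_i)|^2 .
\]
This function is jointly convex and continuous, and $F_j-|a|^2$ is convex in $a$. So it has a unique minimizer $a_j(B)$ in $a$, which is continuous in $B$. The minimum $\Phi_j(B)$ is convex and continuous, and $\Phi_j\le\Phi_{j+1}\le\Phi$. For $j'>j$, strong convexity gives
\[
\Phi_j(B)+|a_{j'}(B)-a_j(B)|^2\le F_j(a_{j'}(B),B)\le\Phi_{j'}(B).
\]
If $\sup_j\Phi_j(B)<\infty$, then $a_j(B)$ therefore converges to a point $a(B)$, and $F_i(a(B),B)\le\sup_j\Phi_j(B)$ for all $i$. It follows that $\Phi=\sup_j\Phi_j$ and that $a(B)$ attains the infimum in (\ref{Phi}). Hence $\Phi$ is closed and convex, and $a$ is Borel. Since $\psi$ is linear, $\psi(\xi)=B[\xi]$ for some $B$, and $\Phi$ vanishes there.
\end{proof}

\begin{proof}[Proof of Lemma \ref{shift}]
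The operator will act on each column separately, so let $d=1$. The indices $i,j$ run over $1,\ldots,r$ and $a,b$ over $1,\ldots,p$. Write $\partial_{ja}=\partial/\partial G_{ja}$.

On polynomials in $G$ we use the Fischer inner product $[f,g]=(f(\partial)g)(0)$, summed over components for vector polynomials. Multiplication by $G_{ja}$ is adjoint to $\partial_{ja}$. For symmetric $D$, put
\[
\Delta_D=\sum_{j,a,b}D_{ab}\partial_{ja}\partial_{jb},\qquad \ell_D(f)=(e^{\Delta_D/2}f)(0),\qquad \mathcal W=e^{-\Delta_I/2}.
\]
The map $\mathcal W$ sends monomials to products of Hermite polynomials and commutes with $G\mapsto OG$. It is therefore an isometry onto $\cH_l$ from the space $\mathcal P_l$ of invariant $\R^p$-valued homogeneous polynomials of degree $2l$. If the rows of $G$ are independent $\mathcal N(0,\Sigma)$ vectors, a polynomial $f$ has expectation $\ell_\Sigma(f)$. Consequently,
\begin{equation}\label{wick}
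\E_\Sigma\mathcal Wf=\ell_{\Sigma-I}(f),\qquad
\ell_D(G_{ja}f)=\sum_bD_{ab}\,\ell_D(\partial_{jb}f).
\end{equation}
The second identity holds because $e^{\Delta_D/2}G_{ja}=(G_{ja}+\sum_bD_{ab}\partial_{jb})e^{\Delta_D/2}$.

Define an operator $J$ on $\mathcal P_l$ by
\[
(Jf)_a=\sum_{j,b}G_{jb}\,\partial_{ja}f_b .
\]
Since $[f,Jg]=\sum_{j,a,b}[\partial_{jb}f_a,\partial_{ja}g_b]$, it is self-adjoint. The Cauchy--Schwarz inequality and Euler's identity give
\[
[f,Jf]\le\sum_{j,a,b}[\partial_{jb}f_a,\partial_{jb}f_a]=2l\,[f,f].
\]
By the product rule, $\sum_j\partial_{ja}(Gf)_j=((r+J)f)_a$. Together with adjointness and (\ref{wick}), this gives
\begin{equation}\label{two}
[Gf,Gg]=[f,(r+J)g],\qquad \ell_D(G'Gf)=D\,\ell_D((r+J)f).
\end{equation}
Almost every $G$ has full column rank, so $Gf\ne0$ when $f\ne0$. Thus the eigenvalues of $J$ lie in $(-r,2l]$.

We next compute the norm of $G'Gf$. Put $z=Gf$. Adjointness gives
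\[
[G'z,G'z]=p\,[z,z]+\sum_j\Big[z_j,\ \sum_{i,a}G_{ia}\partial_{ja}z_i\Big].
\]
Invariance of $f$ under rotations of rows $i$ and $j$ means that $\sum_aG_{ia}\partial_{ja}f=\sum_aG_{ja}\partial_{ia}f$. Therefore
\[
\sum_{i,a}G_{ia}\partial_{ja}z_i
=z_j+\sum_{i,b}G_{ib}\sum_aG_{ia}\partial_{ja}f_b
=z_j+\sum_aG_{ja}(Jf)_a .
\]
By (\ref{two}),
\begin{equation}\label{norm}
[G'Gf,G'Gf]=[Gf,G(p+1+J)f]=[f,(r+J)(p+1+J)f].
\end{equation}

Now define $T\mathcal Wf=\mathcal W\{G'G(r+J)^{-1}f\}\in\cH_{l+1}$ for $f\in\mathcal P_l$. By (\ref{norm}),
\[
\|T\mathcal Wf\|^2=[f,(p+1+J)(r+J)^{-1}f].
\]
The function $t\mapsto(p+1+t)/(r+t)$ is increasing on $(-r,\infty)$, which proves (1). In particular, $T$ extends to a contraction on $\cH$.

By (\ref{wick}) and (\ref{two}), $\E_\Sigma Tx=(\Sigma-I)\E_\Sigma x$ for $x\in\cH_l$. If $\Sigma\le I$, then $W_p(r,\Sigma)$ has a bounded density with respect to $W_p(r,I)$, so the identity extends to all $x\in\cH$. This proves the ``only if'' part of (2). Conversely, the relation in (2) implies $\E_\Sigma(y-x-Tx)=0$ on an open set of matrices $\Sigma$. Uniqueness of Laplace transforms then gives $y=x+Tx$.
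\end{proof}

\begin{proof}[Proof of Theorem \ref{exist}]
Put $K_t=I+tT$. We first show that
\begin{equation}\label{incl}
-2\kappa K_tx\in\partial\Phi(x)\quad\text{almost surely}
\end{equation}
has exactly one solution $x\in\cH$ for $t=1$. The argument is the usual regularization of a variational inequality \cite{LS}. The a priori bound comes from Lemma \ref{energy}, whose proof does not use the present theorem.

\emph{Uniqueness.} If $z$ is the difference of two solutions, monotonicity gives $(z,K_1z)\le0$. By Lemma \ref{shift}(1), $\|Tz\|<\|z\|$ unless $z=0$. Hence $z=0$.

\emph{Existence for $t<1$.} For $c>0$, the proximal map $P_c=(I+c\,\partial\Phi)^{-1}$ is single valued and $1$-Lipschitz on $\R^{p\times d}$. Acting pointwise, it is also $1$-Lipschitz on $\cH$. We have $(z,K_tz)\ge(1-t)\|z\|^2$ and $\|K_t\|\le2$. So, for $\delta=(1-t)/4$,
\[
\|z-\delta K_tz\|^2\le\{1-(1-t)^2/4\}\|z\|^2 .
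\]
The map $x\mapsto P_{\delta/(2\kappa)}(x-\delta K_tx)$ is thus a strict contraction. Its fixed point $x^t$ solves (\ref{incl}).

\emph{Existence for $t=1$.} Since $\Phi$ has an affine minorant, Lemma \ref{energy} shows that the $x^t$ are bounded in $\cH$. Let $x$ be a weak limit along a sequence $t\uparrow1$. The functional $F(u)=\E_I\Phi(u)$ is convex and, by Fatou's lemma, lower semicontinuous. The quadratic form $(K_1u,u)$ is continuous and nonnegative. Both are therefore weakly lower semicontinuous. For every $u\in\cH$, (\ref{incl}) gives
\[
F(x^t)+2\kappa(K_tx^t,x^t-u)\le F(u).
\]
As $\|K_t-K_1\|\to0$, we may pass to the limit:
\begin{equation}\label{vi}
F(x)+2\kappa(K_1x,x-u)\le F(u).
\end{equation}
In particular, $F(x)$ is finite. Take $u=P_1(x-2\kappa K_1x)$, so that $x-u-2\kappa K_1x\in\partial\Phi(u)$. The subgradient inequality gives
\[
F(u)+\|x-u\|^2\le F(x)+2\kappa(K_1x,x-u).
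\]
So $F(u)$ is finite, and comparison with (\ref{vi}) shows that $u=x$. This is (\ref{incl}) for $t=1$.

\emph{Independence of the covariance.} Call $(B,C)$ a solution below $\Sigma_0$ if it is square integrable under $\Sigma_0$, satisfies (\ref{eq2}), and satisfies the identity in (\ref{eq1}) for all $\Sigma\le\Sigma_0$. By (\ref{white}), Lemma \ref{shift}(2) and the preceding steps, there is exactly one solution below each $\Sigma_0$.

If $\Sigma_0\le\Sigma_1$, then $W_p(r,\Sigma_0)$ has a bounded density with respect to $W_p(r,\Sigma_1)$. The solution below $\Sigma_1$ is then also a solution below $\Sigma_0$, and so the two agree almost everywhere. Any two positive definite matrices have a common upper bound, and all the Wishart laws have the same null sets. Hence all these solutions coincide. Their common value is square integrable under every $\Sigma$ and satisfies (\ref{eq1}) and (\ref{eq2}). It is unique because any such pair is a solution below $I$.
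\end{proof}

\begin{thebibliography}{99}

\bibitem{AZ} Arazy, J. and Zhang, G. (2003). Homogeneous multiplication operators on bounded symmetric domains. \emph{J. Funct. Anal.} \textbf{202} 44--66.

\bibitem{AK} Armstrong, T.B. and Koles\'ar, M. (2018). Optimal inference in a class of regression models. \emph{Econometrica} \textbf{86} 655--683.

\bibitem{Ban} Banerjee, S. (1961). On confidence interval for two-means problem based on separate estimates of variances and tabulated values of $t$-table. \emph{Sankhy\=a Ser. A} \textbf{23} 359--378.

\bibitem{Don} Donoho, D.L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} \textbf{22} 238--270.

\bibitem{FK} Faraut, J. and Kor\'anyi, A. (1990). Function spaces and reproducing kernels on bounded symmetric domains. \emph{J. Funct. Anal.} \textbf{88} 64--89.

\bibitem{GA} Grizzle, J.E. and Allen, D.M. (1969). Analysis of growth and dose response curves. \emph{Biometrics} \textbf{25} 357--381.

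\bibitem{Haff} Haff, L.R. (1979). An identity for the Wishart distribution with applications. \emph{J. Multivariate Anal.} \textbf{9} 531--544.

\bibitem{HYY} Hu, J., Yan, G. and You, J. (2011). Estimation for an additive growth curve model with orthogonal design matrices. \emph{Bernoulli} \textbf{17} 1400--1419.

\bibitem{KZ} Kan, R. and Zhou, G. (2007). Optimal portfolio choice with parameter uncertainty. \emph{J. Financ. Quant. Anal.} \textbf{42} 621--656.

\bibitem{Kar} Kariya, T. (1981). Bounds for the covariance matrices of Zellner's estimator in the SUR model and the 2SAE in a heteroscedastic model. \emph{J. Amer. Statist. Assoc.} \textbf{76} 975--979.

\bibitem{KvR} Kollo, T. and von Rosen, D. (2005). \emph{Advanced Multivariate Statistics with Matrices}. Dordrecht: Springer.

\bibitem{KK} Kurata, H. and Kariya, T. (1996). Least upper bound for the covariance matrix of a generalized least squares estimator in regression with applications to a seemingly unrelated regression model and a heteroscedastic model. \emph{Ann. Statist.} \textbf{24} 1547--1559.

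\bibitem{LS} Lions, J.-L. and Stampacchia, G. (1967). Variational inequalities. \emph{Comm. Pure Appl. Math.} \textbf{20} 493--519.

\bibitem{OP} Olkin, I. and Pratt, J.W. (1958). Unbiased estimation of certain correlation coefficients. \emph{Ann. Math. Statist.} \textbf{29} 201--211.

\bibitem{PW} Pilanci, M. and Wainwright, M.J. (2015). Randomized sketches of convex programs with sharp guarantees. \emph{IEEE Trans. Inform. Theory} \textbf{61} 5096--5115.

\bibitem{Pin} Pinsker, M.S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.} \textbf{16} 120--133.

\bibitem{PR} Potthoff, R.F. and Roy, S.N. (1964). A generalized multivariate analysis of variance model useful especially for growth curve problems. \emph{Biometrika} \textbf{51} 313--326.

\bibitem{Rao} Rao, C.R. (1967). Least squares theory using an estimated dispersion matrix and its application to measurement of signals. In \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.} \textbf{1} 355--372.

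\bibitem{SY} Sacks, J. and Ylvisaker, D. (1978). Linear estimation for approximately linear models. \emph{Ann. Statist.} \textbf{6} 1122--1137.

\bibitem{VV} Verbyla, A.P. and Venables, W.N. (1988). An extension of the growth curve model. \emph{Biometrika} \textbf{75} 129--138.

\bibitem{ZF} Zames, G. and Falb, P.L. (1968). Stability conditions for systems with monotone and slope-restricted nonlinearities. \emph{SIAM J. Control} \textbf{6} 89--108.

\end{thebibliography}

\end{document}
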